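# Stable matching: an undecidability theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A many-to-one market without transfers has a stable matching if all firms have substitutable preferences, or if firms' demand type is totally unimodular. We show that no algorithm can tell when the two conditions can be combined. Given a finite set of workers, a totally unimodular demand type, and one substitutable preference, it is undecidable whether a stable matching exists in every market with one firm of that preference, any number of firms of that demand type, and arbitrary preferences of workers. The question is also undecidable when all firms share one given (unrestricted) preference, or all have exactly the same given demand type. It is decidable for quasi-linear markets with finitely many rational valuations of firms, and for discrete markets in which all firms but one have substitutable preferences.

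## 1 Introduction

Since Gale and Shapley (1962), a central task of matching theory has been to find the preferences of firms under which a stable matching exists whatever the workers prefer. The classical answer is substitutability (Kelso and Crawford, 1982; Roth and Sotomayor, 1990). Huang (2023a) gave a second answer, which allows complementarities: the vectors recording how firms' choices change as more workers become available, called the firms' demand type, should be totally unimodular.

Neither condition implies the other, and they cannot always be mixed. Consider the following market of Che, Kim and Kojima (2019).

$$
\begin{aligned}
&f_1:\ \{w_1,w_2\}\succ\emptyset &\qquad& w_1:\ f_1\succ f_2\\
&f_2:\ \{w_1\}\succ\{w_2\}\succ\emptyset && w_2:\ f_2\succ f_1
\end{aligned}\tag{1.1}
$$

Firm $f_1$ has the totally unimodular demand type $\{(1,1)\}$ and firm $f_2$ has a substitutable preference, but there is no stable matching. Now put $\{w_1,w_2\}$ at the top of $f_2$'s list. Its preference is still substitutable, and Huang's theorem gives a stable matching for any number of firms like $f_1$ and any preferences of workers. We would like a criterion that separates cases of these two kinds.

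With transfers and quasi-linear utilities there is a model for such a criterion. A demand type guarantees an equilibrium for all concave valuations exactly when it is unimodular (Danilov, Koshevoy and Murota, 2001; Baldwin and Klemperer, 2019). Huang (2023a) asked whether his theorem has a converse of this form. It is now known that total unimodularity is not necessary, and a series of weaker sufficient conditions has followed.

This paper shows that no condition that an algorithm can check is both necessary and sufficient for a class of firms' preferences to guarantee a stable matching. The obstacle appears as soon as a *single substitutable firm* joins firms of a totally unimodular demand type. Deciding whether all such markets have a stable matching is as hard as deciding whether a Turing machine runs forever (Theorem 1). This holds even if each of the other firms wants one fixed team of at most seven workers. The set of workers is part of the input, and the substitutable firm may hire many of them.

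The problem is also undecidable when all firms have the same given preference, and when each firm has exactly the same given demand type (Theorem 2). We do not settle the variant in which there is no exceptional firm and only the union of the firms' demand types is prescribed.

It follows that the smallest market without a stable matching can have more firms than any computable function of the number of workers. With transfers, by contrast, $n$ workers never require more than $n$ firms in a counterexample (Proposition 1). The two lines of matching theory, whose existence theorems have often run in parallel, therefore differ in whether an effective characterization is possible at all.

Our proof turns a question in topology into a question about markets. From a loop in a finite simplicial complex we build a demand type and a substitutable preference. They admit a market without a stable matching if and only if the loop can be contracted to a point.

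### 1.1 Related literature

The closest work is Huang (2023a), whose existence theorem we use. Huang (2021, 2022a, 2022b, 2023b) gives further sufficient conditions, based on unidirectional substitutes and complements, balanced matrices, firm-worker hypergraphs, and Scarf's lemma. Huang (2022b) also notes that the hypergraph condition is not necessary. Our theorems show that any algorithmically checkable condition of this kind must omit some classes that guarantee a stable matching.

Necessity results are known when the class of markets is rich enough. Substitutability is necessary when all unit-demand preferences are present (Gul and Stacchetti, 1999; Hatfield and Kojima, 2008). Pycia (2012) characterizes rich domains with peer effects. Kaneko and Wooders (1982), Boros and Gurvich (1996), and Bando and Hirai (2021) characterize structures that guarantee stable outcomes for all preferences. We make no richness assumption, and as in Huang's theorem, firms' preferences refer to named workers.

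Complexity results in matching usually concern one given market. Deciding existence with couples is NP-complete (Ronn, 1990). Finding a stable matching is PPAD-complete in unimodular hypergraphs (Csáji, 2026) and takes polynomial time in network hypergraphs (Chandrasekaran and Kalathur, 2026). For one market, existence can always be decided by enumeration. Our question is whether an existence theorem holds for a class of markets, and we know of no earlier undecidability result for it.

Three ideas in the proof come from elsewhere. Contractibility of loops was used by Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) to prove undecidability in distributed computing. The cycle of relays in Section 3.2 adapts the complement of a directed cycle, a standard minimal digraph without a kernel (see Boros and Gurvich, 2006). Splitting a firm into consecutively ranked divisions is also a known device; see Huang (2022a).

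Section 2 gives the model and the theorems. Section 3 explains the constructions. Section 4 draws consequences and presents two decidable cases. The Appendix contains the proofs.

## 2 Model

### 2.1 Preliminaries

A market has a finite set $W$ of workers and a finite set $F$ of firms. Each worker $w$ has a strict preference $\succ_w$ over $F\cup\{\text{ø}\}$, where ø stands for unemployment. She finds $f$ acceptable if $f\succ_w\text{ø}$. Each firm $f$ has a strict preference $\succ_f$ over $2^W$, and $Ch_f(A)$ is its best subset of $A\subseteq W$. We write $Ch_P$ for the choice function of a preference $P$.

A matching $\mu$ assigns each worker $w$ to some $\mu(w)\in F\cup\{\text{ø}\}$, and $\mu(f)$ is the set of workers assigned to $f$. It is **stable** if $\mu(w)\succeq_w\text{ø}$ for all $w$, and there are no $f$ and $S\subseteq W$ such that $S\succ_f\mu(f)$ and $f\succeq_w\mu(w)$ for all $w\in S$. Let $A_f(\mu)=\{w\mid f\succeq_w\mu(w)\}$ be the set of workers available to $f$. The second requirement is equivalent to

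$$
\mu(f)=Ch_f(A_f(\mu))\quad\text{for all } f\in F. \tag{2.1}
$$

In particular, stability depends on firms' preferences only through their choice functions.

A preference $P$ is **substitutable** if $Ch_P(A)\cap A'\subseteq Ch_P(A')$ whenever $A'\subseteq A$. A firm is **single-minded** with team $S\ne\emptyset$ if it chooses $S$ whenever $S$ is available and chooses $\emptyset$ otherwise.

### 2.2 Demand type

Let $ind(S)\in\{0,1\}^W$ be the indicator vector of $S$. The **demand type** of a preference $P$ is

$$
\mathcal D_P=\{ind(Ch_P(A))-ind(Ch_P(A'))\mid A'\subset A\subseteq W\}\setminus\{\mathbf 0\}.
$$

A set of vectors is **totally unimodular** if every square submatrix of the matrix having them as columns has determinant $0$ or $\pm1$.

**Huang's theorem** (Huang, 2023a, Theorem 1). *If the demand types of all firms are contained in a totally unimodular set, a stable matching exists.*

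To see that the condition is not necessary, take the teams $\{w_1,w_2,w_3,w_4\}$, $\{w_1,w_2\}$, $\{w_1,w_3\}$, $\{w_1,w_4\}$ and add a different new worker to each. Their indicator vectors form a balanced matrix that is not totally unimodular. Every firm of this demand type that ever hires is single-minded, so a stable matching exists by Theorem 1 and Example 3 of Huang (2022a).

**Definition 1.** Let $\mathcal D\subseteq\{0,\pm1\}^W$ and let $P$ be a preference over $2^W$. A **$(\mathcal D,P)$-market** has worker set $W$, one firm $f_0$ with preference $P$, and any finite number of other firms whose demand types are contained in $\mathcal D$. Workers' preferences are arbitrary. The pair $(\mathcal D,P)$ **guarantees stability** if every $(\mathcal D,P)$-market has a stable matching.

### 2.3 Undecidability theorems

The input to each problem below is finite: a set of workers, a list of vectors, and a ranking of subsets. A problem is $\Pi^0_1$-complete if its negative instances can be enumerated by an algorithm and the non-halting problem of Turing machines reduces to it. Such a problem is undecidable.

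**Theorem 1.** *Given $W$, a totally unimodular $\mathcal D$, and a substitutable $P$, the problem of deciding whether $(\mathcal D,P)$ guarantees stability is $\Pi_1^0$-complete. This remains true when $\mathcal D$ consists of indicator vectors of teams of at most seven workers, only eight workers belong to more than one team, and every firm other than $f_0$ is single-minded or never hires.*

The next theorem has no exceptional firm. Its preference is not required to satisfy either of the two conditions.

**Theorem 2.** *Given $W$ and a preference $P$ over $2^W$, each of the following problems is $\Pi^0_1$-complete.*

*(i) Decide whether a stable matching exists in every market on $W$ in which all firms have preference $P$.*

*(ii) Decide whether a stable matching exists in every market on $W$ in which each firm's demand type equals $\mathcal D_P$.*

## 3 Method

We pass from loops to markets through an intermediate problem, defined in Section 3.1. Section 3.2 expresses this problem by a pair $(\mathcal D,P)$, and Section 3.3 shows that it can describe the contraction of a loop.

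### 3.1 Blocking systems

A blocking system is a list of requirements of the form "whenever firms of these types hire their teams, a firm of one of those types can block."

**Definition 2.** A **blocking system** consists of

- a finite set $V$ of workers and a finite set $T$ of types, some of which are marked as *required*;
- a nonempty set $V_\tau\subseteq V$ for each $\tau\in T$;
- finitely many *rules* $\pi\Rightarrow E$, where $\pi$ and $E$ are disjoint nonempty subsets of $T$.

In each rule, the sets $V_\tau$ with $\tau\in\pi$ are pairwise disjoint, and each $V_\rho$ with $\rho\in E$ meets their union. The system is totally unimodular if the vectors $ind(V_\tau)$ are.

An **offer** of type $\tau$ is a vector in $\mathbb R^{V_\tau}$. It lists the utilities that a firm gives to the workers of $V_\tau$. A **selection** for $\pi$ consists of one offer $x^\tau$ of each type $\tau\in\pi$. An offer $y$ of type $\rho$ **beats** the selection if $y_w>x^\tau_w$ for all $\tau\in\pi$ and all $w\in V_\rho\cap V_\tau$.

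**Definition 3.** A **solution** is a family of finite sets $\Omega_\tau$ of offers of type $\tau$, nonempty for required types, with the following property. For every rule $\pi\Rightarrow E$, each selection in $\prod_{\tau\in\pi}\Omega_\tau$ is beaten by an offer in $\bigcup_{\rho\in E}\Omega_\rho$.

### 3.2 A substitutable firm that runs tests

Fix a totally unimodular blocking system. We construct a firm $f_0$ that checks the requirements one after another, and that can come to rest if one of them is violated.

**Tests.** A test specifies a set $O\subseteq T$ of open types, and says which sets $Y\subseteq T$ fail it. We use the following tests.

| Test | Open types | Failed by $Y$ when | Sign |
|---|---|---|---|
| initial test | $\emptyset$ | $Y\neq\emptyset$ | negative |
| one for each rule $\pi\Rightarrow E$ | $\pi\cup E$ | $Y\supseteq\pi$ | negative |
| one for each required $\tau$ | $\{\tau\}$ | $\tau\notin Y$ | positive |

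Failure of a negative test persists when $Y$ grows, and failure of a positive test persists when $Y$ shrinks. Number the tests $0,\dots,N-1$, repeating one if necessary so that $N\ge2$.

Let $J=\mathbb Z/2N\mathbb Z$ be a cycle of **relays**. Test $t$ is carried by the link $(2t,2t+1)$, whose two ends we call partners. The other links carry no test. Let $O(2t)=O(2t+1)$ be the open types of test $t$. For $X\subseteq J$ put $O(X)=\bigcap_{j\in X}O(j)$, with $O(\emptyset)=T$.

**The demand type.** Let $I=T\cup J$, and put $V_j=\emptyset$ for $j\in J$. For each $i\in I$ add three new workers: a *badge* $m_i$, a *sensor* $r_i$, and a *switch* $s_i$. Let $W$ consist of $V$ and these workers, and define

$$
S_i=V_i\cup\{m_i,r_i,s_i\},\qquad \mathcal D=\{ind(S_i)\mid i\in I\}.
$$

Adding zero columns and unit rows preserves total unimodularity, so $\mathcal D$ is totally unimodular.

**The preference.** Firm $f_0$ always wants all the sensors, and those it cannot get form a signal. Depending on the signal, it closes some teams by demanding their switches.

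Formally, for a signal $Z\subseteq I$ write $X=Z\cap J$ and $Y=Z\cap T$. The set $e(Z)\subseteq I$ of **open** indices consists of the types in $O(X)$ and the relays $j$ for which one of the following holds:

- **(a)** $X\setminus\{j\}=\emptyset$;
- **(b)** $X\setminus\{j\}=\{j-1\}$, and the link $(j-1,j)$ does not carry a negative test that $Y$ fails;
- **(c)** $X\setminus\{j\}=\{j+1\}$, and the link $(j,j+1)$ carries a positive test that $Y$ fails.

All other indices are **closed**. For $O\subseteq I$ and $A\subseteq W$, let

$$
B(O)=\{r_i\mid i\in I\}\cup\{s_i\mid i\in I\setminus O\},\qquad sig(A)=\{i\in I\mid r_i\notin A\}.
$$

The preference $P$ ranks the sets $S$ with $S\subseteq B(e(sig(S)))$ first by their number of sensors and then by their number of switches, with ties broken arbitrarily. It ranks all other sets below $\emptyset$. The best subset of $A$ contains all sensors of $A$, so

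$$
Ch_P(A)=A\cap B(e(sig(A))). \tag{3.1}
$$

Each of the conditions (a)–(c) implies one of them when $X$ and $Y$ shrink. Hence $Z'\subseteq Z$ implies $e(Z')\supseteq e(Z)$. When $A$ shrinks, $sig(A)$ grows and so does $B(e(sig(A)))$. Thus $P$ is substitutable.

**Lemma 1.** *Some $(\mathcal D,P)$-market has no stable matching if and only if the blocking system has a solution.*

If all tests are passed, the signal moves around the cycle as $\{j\},\{j,j+1\},\{j+1\},\dots$ and never settles. The difficulty is that workers need not have the preferences we intend. A sensor may refuse to work for $f_0$, and a switch may prefer the firm that it is meant to stop. Conditions (a)–(c) ensure that any such preference that distorts a relay produces a stable matching. The initial test does the same for the types in $T$.

### 3.3 Loops

Let $K$ be a finite simplicial complex of dimension at most two. Let $\gamma$ be a simple closed path of at least four edges in $K$. Cut $\gamma$ into four consecutive arcs $\Lambda_1^-,\Lambda_2^-,\Lambda_1^+,\Lambda_2^+$, each with at least one edge. The loop $\gamma$ is contractible if and only if there is a continuous map from a square to $K$ that sends the left, bottom, right, and top sides into these four arcs, respectively.

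The blocking system has eight workers, $a_d,b_d,a'_d,b'_d$ for $d=1,2$, and the following types.

| Type | Workers | Type | Workers |
|---|---|---|---|
| $\mathsf A_d$ | $a_d,a'_d$ | $\mathsf B_d$ | $b_d,b'_d$ |
| $\mathsf C_d$ | $a_d,b_d$ | $\mathsf C'_d$ | $a'_d,b'_d$ |
| $\mathsf H^+_d$ | $a_d$ | $\mathsf H^-_d$ | $a'_d$ |
| $\mathsf U_v$, for each vertex $v$ | $a_1,b_1,a_2,b_2$ | $\mathsf U'_\sigma$, for each simplex $\sigma$ | $a'_1,b'_1,a'_2,b'_2$ |

Simplices include vertices and edges. Let $\Pi=\{\mathsf A_1,\mathsf B_1,\mathsf A_2,\mathsf B_2\}$ and $\mathcal C=\{\mathsf C_1,\mathsf C'_1,\mathsf C_2,\mathsf C'_2\}$. The required types are those in $\Pi$. For $d=1,2$ and both signs, the rules are

- **(R1)** $\{\mathsf C_d,\mathsf C'_d\}\Rightarrow\{\mathsf A_d,\mathsf B_d\}$;
- **(R2)** $\{\mathsf C_d\}\Rightarrow\{\mathsf B_d\}$, $\ \{\mathsf C'_d\}\Rightarrow\{\mathsf A_d\}$, $\ \{\mathsf C'_d\}\Rightarrow\{\mathsf B_d\}$, and $\{\mathsf H_d^\pm\}\Rightarrow\{\mathsf A_d\}$;
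- **(R3)** $\Pi\Rightarrow\mathcal C\cup\{\mathsf U_v\mid v\text{ is a vertex of }K\}$;
- **(R4)** $\Pi\Rightarrow\mathcal C\cup\{\mathsf U'_\sigma\mid\sigma\text{ is a simplex of }K\}$;
- **(R5)** $\Pi\Rightarrow\mathcal C\cup\{\mathsf H_d^\pm\}\cup\{\mathsf U'_\sigma\mid\sigma\text{ is a simplex of }\Lambda_d^\pm\}$;
- **(R6)** $\{\mathsf U_v,\mathsf U'_\sigma\}\Rightarrow\Pi$, whenever $v\notin\sigma$.

The worker sets of the types in $\Pi$ are disjoint. The worker sets of the other types form a laminar family, meaning that any two are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Theorem 41.11). Hence the system is totally unimodular.

**Lemma 2.** *This blocking system has a solution if and only if $\gamma$ is contractible in $K$.*

Rules (R1) and (R2) force the offers of types $\mathsf A_d$ and $\mathsf B_d$ to trace a path. The product of the two paths is a grid. Rules (R3) and (R4) label its points by vertices and simplices of $K$. Rule (R6) makes the labeling continuous, and (R5) makes it follow $\gamma$ along the boundary.

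### 3.4 Illustrative example

**Example 1.** Let $K$ be a cycle with vertices $1,2,3,4$, and let its four edges be the four arcs of $\gamma$. The loop is not contractible. By Lemmas 1 and 2, the resulting pair $(\mathcal D,P)$ guarantees stability. This existence theorem rests on the fact that a square cannot be retracted onto its boundary.

Now add the edge $13$ and the triangles $123$ and $134$. The loop becomes contractible, and the new pair admits a market without a stable matching. The firms of types $\mathsf U_v$ and $\mathsf U'_\sigma$ in that market describe a fine grid drawn on the two triangles.

## 4 Application

We first apply Theorem 1 to the search for general existence conditions. In the corollary, a *pair* consists of a totally unimodular $\mathcal D$ and a substitutable $P$ on some finite $W$.

**Corollary 1.**

*(i) If an algorithm enumerates only pairs that guarantee stability, it omits infinitely many such pairs.*

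*(ii) For every computable function $b$, there is a pair that does not guarantee stability, although all its markets with at most $b(|W|)$ firms have a stable matching.*

*(iii) If ZFC set theory is consistent, some pair guarantees stability but ZFC does not prove that it does.*

Part (i) covers every sufficient condition that can be verified by a finite certificate, however long the verification takes.

The next result shows where the difficulty lies. Its arguments are elementary, and we include it for comparison. In a **quasi-linear market**, firm $f$ has a valuation $v_f(S)$ with $v_f(\emptyset)=0$. Worker $w$ has a value $u_w(f)$ for working at $f$ and value $0$ for unemployment. All utilities are quasi-linear in continuous wages. A submarket is obtained by deleting firms.

**Proposition 1.** *Let $n=|W|$.*

*(i) Suppose a discrete market has no stable matching and all firms other than $f_0$ have substitutable preferences. Then some submarket consisting of $f_0$ and at most $n^2$ other firms has no stable matching.*

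*(ii) Suppose a quasi-linear market has no stable outcome. Then there is a set of at most $n$ firms such that no submarket containing them has a stable outcome.*

By (i), the problem of Theorem 1 becomes decidable if the totally unimodular firms are replaced by firms from a list of substitutable preferences, even when $P$ is arbitrary. By (ii), it is decidable whether a finite list of rational valuations guarantees a stable outcome for any number of firms and all values of workers. Indeed, with boundedly many firms this is a sentence of linear real arithmetic. Theorem 1 therefore depends both on the absence of transfers and on the complementarities that total unimodularity permits.

## 5 Appendix

### 5.1 Proofs of the lemmata

#### Proof of Lemma 1

Fix a $(\mathcal D,P)$-market, and call the firms other than $f_0$ *ordinary*. Every nonempty set that an ordinary firm chooses is one of the teams $S_i$, as we see by taking $A'=\emptyset$ in the definition of its demand type. Suppose it chooses $S_i$ from $W$ and $S_j\neq S_i$ from another set. Its demand type then contains a vector with entry $-1$ at $m_j$, which is impossible. So each ordinary firm never hires, and can be ignored, or is single-minded with some team $S_i$. In the latter case we say that it has type $i$.

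**Step 1. Removing $f_0$.** Let $O\subseteq I$. An ordinary firm $g$ of type $i$ is *$O$-eligible* if every worker of $S_i$ prefers $g$ to ø, and every worker of $S_i\cap B(O)$ prefers $g$ to $f_0$.

An *$O$-equilibrium* is a set $M$ of $O$-eligible firms with disjoint teams, such that each $O$-eligible $g\notin M$ has a worker in its team who is employed by a firm of $M$ that she prefers to $g$. These are the stable matchings of the market formed by the $O$-eligible firms. By Huang's theorem, one exists for every $O$. Define

$$
Z(M)=\{i\mid M\text{ contains a firm of type }i\}\cup\{i\mid\text{ø}\succ_{r_i}f_0\}.
$$

We claim that the market has a stable matching if and only if there are $O$ and an $O$-equilibrium $M$ with $e(Z(M))=O$.

Suppose $\mu$ is stable, and put $O=e(sig(A_{f_0}(\mu)))$. By (2.1) and (3.1), $\mu(f_0)=A_{f_0}(\mu)\cap B(O)$. Hence $\mu(w)\succeq_w f_0$ for all $w\in B(O)$, and the set $M$ of ordinary firms that hire consists of $O$-eligible firms.

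An $O$-eligible $g\notin M$ does not block, so some worker $w$ in its team has $\mu(w)\succ_w g$. Eligibility excludes $\mu(w)=\text{ø}$. It also excludes $\mu(w)=f_0$, because $\mu(f_0)\subseteq B(O)$. Thus $M$ is an $O$-equilibrium. A sensor is unavailable to $f_0$ exactly when she is employed by $M$ or prefers ø to $f_0$. Therefore $sig(A_{f_0}(\mu))=Z(M)$ and $e(Z(M))=O$.

Conversely, let $M$ be an $O$-equilibrium with $e(Z(M))=O$. Give the firms of $M$ their teams, and give $f_0$ all remaining workers of $B(O)$ who find it acceptable. Leave everyone else unemployed, and call this matching $\mu$. Then $\mu(w)\succeq_w\text{ø}$ for all $w$, and $\mu(w)\succeq_wf_0$ for all $w\in B(O)$. Hence $A_{f_0}(\mu)\cap B(O)=\mu(f_0)$ and $sig(A_{f_0}(\mu))=Z(M)$, so (2.1) holds for $f_0$.

The firms of $M$ have their best sets. Any other eligible firm lacks an available team by the definition of an equilibrium. An ineligible firm $g$ has a worker $w$ in its team with $\mu(w)\succeq_w\text{ø}\succ_wg$ or $\mu(w)\succeq_wf_0\succ_wg$. So $\mu$ is stable, and the claim follows.

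**Step 2. Separating the relays.** The team of a relay meets no other team. An $O$-equilibrium thus splits into independent parts: one for each relay, and a *main part* consisting of the firms with types in $T$. The possible main parts depend only on $O\cap T$. For $O\subseteq T$, let $\mathcal Y(O)$ be the nonempty collection of sets $Z(M)\cap T$, where $M$ ranges over the $O$-equilibria.

A relay $j$ lies in $Z(M)$ exactly when $\text{ø}\succ_{r_j}f_0$ or some firm of type $j$ is $O$-eligible. This depends only on whether $j\in O$, and if it holds when $j\notin O$, it holds when $j\in O$. So each relay is *on* (always in $Z(M)$), *off* (never in $Z(M)$), or *free* (in $Z(M)$ exactly when $j\in O$). By Step 1, a stable matching exists if and only if there are $X\subseteq J$ and $Y\subseteq T$ such that

$$
Y\in\mathcal Y(O(X)),\qquad X=J_{\rm on}\cup\big(J_{\rm free}\cap e(X\cup Y)\big). \tag{5.1}
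$$

**Step 3. If some relay is not free, (5.1) has a solution.** We use the fact that when $|X|\ge2$, every relay outside $X$ is closed.

*Case 1: $|J_{\rm on}|\ge2$ or $J_{\rm free}=\emptyset$.* Take $X=J_{\rm on}$ and any $Y\in\mathcal Y(O(X))$.

*Case 2: $J_{\rm on}=\{i\}$, $i$ is odd, and $i+1$ is free.* Take $X=\{i,i+1\}$ and any $Y\in\mathcal Y(O(X))$. The link $(i,i+1)$ carries no test, so $i+1$ is open by (b).

*Case 3: all remaining situations.* If $J_{\rm on}$ has one element, call it $i$. If $J_{\rm on}=\emptyset$, there are both free and off relays, and we choose a free $i$ such that $i+1$ is off. Let $i'$ be the partner of $i$, and take any $Y\in\mathcal Y(O(i))$.

At the signal $\{i\}\cup Y$, no relay other than $i$ and $i'$ is both free and open. Indeed, relays that are not adjacent to $i$ are closed. If $i$ is even, its other neighbor $i-1$ is closed, because the link $(i-1,i)$ carries no test. If $i$ is odd, its other neighbor $i+1$ is off.

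If $i'$ is not both free and open at this signal, then $X=\{i\}$ solves (5.1), since $i$ is open by (a).

Otherwise take $X=\{i,i'\}$, so that $O(X)=O(i)$. Relay $i'$ remains open because $X\setminus\{i'\}$ has not changed. If $i$ is on, (5.1) holds. If $i$ is free, then $i+1$ is off, so $i'=i-1$ and $i'$ is open by (c). The link $(i-1,i)$ then carries a positive test. Hence $i$ is open by (b), and (5.1) holds again.

**Step 4. If all relays are free, (5.1) has no solution if and only if**

$$
\text{each test is passed by every }Y\in\mathcal Y(O),\text{ where }O\text{ is its set of open types.} \tag{5.2}
$$

The second condition of (5.1) now says that $X$ is the set of open relays. This is impossible for $X=\emptyset$, when all relays are open, and for $|X|\ge3$, when all are closed.

For $X=\{j\}$, it requires $j+1$ to be closed, so $(j,j+1)$ must carry a negative test that $Y$ fails. For $|X|=2$, both members must be open. By (b) and (c), this requires $X=\{j,j+1\}$, where $(j,j+1)$ carries a positive test that $Y$ fails. In both cases $O(X)$ is the set of open types of the test, so a solution of (5.1) violates (5.2).

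Conversely, suppose that $Y\in\mathcal Y(O(2t))$ fails test $t$. If the test is negative, $X=\{2t\}$ solves (5.1). If it is positive, $X=\{2t,2t+1\}$ does.

**Step 5. From a market to a solution.** Suppose there is no stable matching. By Steps 3 and 4, condition (5.2) holds.

The initial test gives $\mathcal Y(\emptyset)=\{\emptyset\}$. Hence each sensor $r_\tau$ with $\tau\in T$ prefers $f_0$ to ø. Also, no firm with type in $T$ is $\emptyset$-eligible, since otherwise the main part of an $\emptyset$-equilibrium would be nonempty.

Call a firm with type in $T$ *live* if it is $T$-eligible. For $O\subseteq T$, it follows that a firm with type in $T$ is $O$-eligible exactly when it is live and its type is in $O$. Moreover, $Z(M)\cap T$ is the set of types in the main part of $M$.

Represent each worker's preference by a utility function $u_w$, and put

$$
\Omega_\tau=\{(u_w(f))_{w\in V_\tau}\mid f\text{ is a live firm of type }\tau\}.
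$$

The positive tests show that $\Omega_\tau\neq\emptyset$ for each required $\tau$.

Consider a rule $\pi\Rightarrow E$ and live firms $f_\tau$, one of each type $\tau\in\pi$. As long as all workers of $S_\tau$ prefer some other live firm of type $\tau$ to $f_\tau$, replace $f_\tau$ by that firm. This process ends, and an offer that beats the final selection also beats the original one.

The final firms have disjoint teams. They are not the main part of a $(\pi\cup E)$-equilibrium, because $Y=\pi$ fails the test of the rule. So there is another live firm $g$, with type in $\pi\cup E$, such that every worker of its team who is employed by some $f_\tau$ prefers $g$ to $f_\tau$. The replacements rule out a type in $\pi$. Hence $g$ has a type in $E$, and its offer beats the selection. Thus $(\Omega_\tau)$ is a solution.

**Step 6. From a solution to a market.** Create one single-minded firm of type $\tau$ for each offer in $\Omega_\tau$, and one firm of type $j$ for each relay $j$. Give the workers the following preferences, with unspecified comparisons settled arbitrarily.

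- A worker $w\in V$ finds acceptable exactly the firms whose teams contain her. She ranks them by the $w$-coordinates of their offers.
- Badge $m_i$ finds acceptable exactly the firms of type $i$.
- Sensor $r_i$ and switch $s_i$ find acceptable exactly the firms of type $i$ and $f_0$. The sensor ranks $f_0$ last among them, and the switch ranks it first.

A firm is $O$-eligible exactly when its type is in $O$, and all sensors find $f_0$ acceptable. So all relays are free, and (5.2) holds for the initial test and the positive tests.

Suppose the main part of a $(\pi\cup E)$-equilibrium contains a firm of each type in $\pi$, for some rule $\pi\Rightarrow E$. It contains no other firm, because every team of a type in $\pi\cup E$ meets their teams. The offers of these firms form a selection, which is beaten by an offer of a type in $E$. The firm making that offer contradicts the definition of an equilibrium. Hence (5.2) holds for all tests, and by Step 4 there is no stable matching. ∎

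#### Proof of Lemma 2

**A solution yields a contraction.** Fix a solution. We first construct a path for each $d$, and omit $d$ from the notation while doing so. Inequalities between vectors are strict in every coordinate.

List the Pareto-maximal offers of type $\mathsf A$ as $\alpha^1,\dots,\alpha^p$, with the $a$-coordinate strictly increasing and the $a'$-coordinate strictly decreasing. List those of type $\mathsf B$ as $\beta^1,\dots,\beta^q$, with the $b'$-coordinate strictly increasing and the $b$-coordinate strictly decreasing. Both lists are nonempty. A *position* is a pair $(i,j)$ with $1\le i\le p$ and $1\le j\le q$. Put

$$
\xi(i,j)=(\alpha^i_a,\beta^j_b),\qquad \xi'(i,j)=(\alpha^i_{a'},\beta^j_{b'}).
$$

Two positions are *neighbors* if they differ by at most one in each index. They may be equal.

*Claim 1. Let $(i,j)$ and $(i',j')$ be neighbors, and let $x>\xi(i,j)$ and $x'>\xi'(i',j')$. Then no offer of type $\mathsf A$ or $\mathsf B$ exceeds $(x,x')$ at both of its workers.*

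If an offer of type $\mathsf A$ did, so would some $\alpha^h$. Its $a$-coordinate gives $h>i$, and its $a'$-coordinate gives $h<i'$. This contradicts $|i-i'|\le1$. An offer of type $\mathsf B$ similarly gives $j'<h<j$. The claim follows.

Call $(i,j)$ *$\mathsf C$-blocked* if some offer of type $\mathsf C$ exceeds $\xi(i,j)$, and *$\mathsf C'$-blocked* if some offer of type $\mathsf C'$ exceeds $\xi'(i,j)$. Call it *clear* if it is neither. We have three facts.

1. A $\mathsf C$-blocked position stays so when $i$ decreases, and a $\mathsf C'$-blocked position stays so when $j$ decreases.
2. By (R1) and Claim 1, a $\mathsf C$-blocked position is never a neighbor of a $\mathsf C'$-blocked position.
3. By (R2), no position $(i,1)$ is $\mathsf C$-blocked, and no position $(1,j)$ or $(i,q)$ is $\mathsf C'$-blocked.

By fact 3, $(1,1)$ is clear. Suppose $(i,j)$ is clear and $i<p$. By fact 1, $(i+1,j)$ is not $\mathsf C$-blocked. If it is not $\mathsf C'$-blocked either, move there. Otherwise $j<q$ by fact 3. The position $(i,j+1)$ is then not $\mathsf C'$-blocked by fact 1, and not $\mathsf C$-blocked by fact 2, so we move there.

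We obtain a path of clear positions that starts with $i=1$ and ends with $i=p$, in which consecutive positions are neighbors. Index it by $0,\dots,L_d$. If it has only one position, repeat that position, so that $L_d\ge1$.

Now let $G=\{0,\dots,L_1\}\times\{0,\dots,L_2\}$. Each $g\in G$ specifies a position on each of the two paths, and thus a selection $x(g)$ for $\Pi$. No offer with type in $\mathcal C$ beats $x(g)$. By (R3) and (R4), we can choose a vertex $v(g)$ and a simplex $\sigma(g)$ such that $x(g)$ is beaten by an offer of type $\mathsf U_{v(g)}$ and by an offer of type $\mathsf U'_{\sigma(g)}$.

*Claim 2. If $\|g-g'\|_\infty\le1$ and an offer of type $\mathsf U'_\sigma$ beats $x(g')$, then $v(g)\in\sigma$.*

Take this offer together with an offer of type $\mathsf U_{v(g)}$ that beats $x(g)$. By Claim 1, applied for $d=1$ and $d=2$, no offer with type in $\Pi$ beats the pair. Rule (R6) then gives $v(g)\in\sigma$.

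Triangulate the rectangle $[0,L_1]\times[0,L_2]$ by drawing a diagonal in each unit square. By Claim 2, the labels $v(g)$ of the four corners of a unit square lie in $\sigma(g')$, where $g'$ is any one of the corners. So $g\mapsto v(g)$ extends to a simplicial map $\phi$ from the rectangle to $K$.

Suppose $g'_d=L_d$. Then $x(g')$ contains the offer of type $\mathsf A_d$ with the largest $a_d$-coordinate. By (R2), no offer of type $\mathsf H_d^+$ beats $x(g')$. By (R5), an offer of type $\mathsf U'_\sigma$ beats it for some simplex $\sigma$ of $\Lambda_d^+$. Claim 2 now shows that $\phi$ maps each edge of the side $g_d=L_d$ into $\Lambda_d^+$. The same argument with $a'_d$ and $\mathsf H^-_d$ shows that $\phi$ maps the side $g_d=0$ into $\Lambda_d^-$.

Consecutive arcs meet in exactly one vertex, so each side is mapped to a path between the endpoints of its arc. Each arc is an interval, so this path is homotopic to the arc with endpoints fixed. The restriction of $\phi$ to the boundary is therefore homotopic to $\gamma$, and $\gamma$ is contractible.

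**A contraction yields a solution.** Let $\phi:[0,1]^2\to K$ be continuous and map each side into its arc. By uniform continuity, choose an integer $L\ge2$ such that every barycentric coordinate of $\phi$ changes by less than $1/3$ between points at sup-distance at most $3/L$.

For $g\in G=\{0,\dots,L\}^2$, let $\sigma(g)$ be the smallest simplex containing $\phi(g/L)$. Let $v(g)$ be a vertex whose barycentric coordinate at $\phi(g/L)$ is at least $1/3$. Then

$$
\|g-g'\|_\infty\le3\quad\text{implies}\quad v(g)\in\sigma(g'). \tag{5.3}
$$

Take the following offers, where the index $t$ is an integer.

| Type | Offers | Range |
|---|---|---|
| $\mathsf A_d$ | $(a_d,a'_d)=(t,-t)$ | $0\le t\le L$ |
| $\mathsf B_d$ | $(b_d,b'_d)=(-t,t)$ | $0\le t\le L$ |
| $\mathsf C_d$ | $(a_d,b_d)=(t+\frac12,-t-\frac32)$ | $0\le t\le L-2$ |
| $\mathsf C'_d$ | $(a'_d,b'_d)=(-t-\frac32,t+\frac12)$ | $0\le t\le L-2$ |
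| $\mathsf H_d^+$ | $a_d=L-\frac12$ | |
| $\mathsf H_d^-$ | $a'_d=-\frac12$ | |
| $\mathsf U_{v(g)}$ | $(a_d,b_d)=(g_d+\frac12,-g_d+\frac32)$ for $d=1,2$ | $g\in G$ |
| $\mathsf U'_{\sigma(g)}$ | $(a'_d,b'_d)=(-g_d+\frac12,g_d+\frac32)$ for $d=1,2$ | $g\in G$ |

For (R1), let the offers of types $\mathsf C_d$ and $\mathsf C'_d$ have indices $t$ and $t'$. If $t\le t'$, the $\mathsf A_d$-offer with index $t+1$ beats them. Otherwise the $\mathsf B_d$-offer with index $t'+1$ does.

Each rule in (R2) is met by an offer with index $0$ or $L$.

For (R3)–(R5), let the selection have index $g_d$ for $\mathsf A_d$ and index $h_d$ for $\mathsf B_d$. If $h_d\ge g_d+2$, the $\mathsf C_d$-offer with index $g_d$ beats it. If $g_d\ge h_d+2$, the $\mathsf C'_d$-offer with index $h_d$ beats it. Otherwise $\|g-h\|_\infty\le1$, and both offers associated with $g$ in the last two rows beat it. This proves (R3) and (R4).

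For (R5) with sign $+$, either $g_d<L$ and the $\mathsf H_d^+$-offer beats the selection, or $g_d=L$ and $\sigma(g)$ is a simplex of $\Lambda_d^+$. With sign $-$, either $g_d>0$ and the $\mathsf H_d^-$-offer beats it, or $g_d=0$ and $\sigma(g)$ is a simplex of $\Lambda_d^-$.

For (R6), let the two offers come from $g$ and $g'$, with $v(g)\notin\sigma(g')$. By (5.3), $|g_d-g'_d|\ge4$ for some $d$. If $g'_d\ge g_d+4$, the $\mathsf A_d$-offer with index $g_d+1$ beats them. If $g_d\ge g'_d+4$, the $\mathsf B_d$-offer with index $g'_d+2$ beats them. ∎

### 5.2 Proof of Theorem 1

An algorithm can enumerate all $(\mathcal D,P)$-markets and check each of them. So the negative instances are enumerable.

We use the Novikov–Boone theorem in the following form (see Rotman, 1995, Chapter 12). From a Turing machine and its input, one can compute a finite group presentation and a word that represents the identity if and only if the machine halts.

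Form the two-dimensional complex of the presentation, whose fundamental group is the presented group. Attach an annulus by gluing one of its boundary circles along the word, and triangulate the result to obtain $K$. The other boundary circle is a simple closed edge path $\gamma$, which we may take to have at least four edges. It is freely homotopic to the loop spelled by the word. Hence $\gamma$ is contractible if and only if the machine halts.

The constructions of Sections 3.3 and 3.2 compute from $(K,\gamma)$ a totally unimodular $\mathcal D$ and a substitutable $P$. By Lemmas 1 and 2, the pair guarantees stability if and only if the machine does not halt. Each team has at most $4+3=7$ workers, and only the eight workers of $V$ belong to more than one team. The proof of Lemma 1 showed that every ordinary firm is single-minded or never hires. ∎

### 5.3 Proof of Theorem 2

The negative instances of both problems are enumerable. Let $(\mathcal D,P)$ be a pair constructed in Section 3.2, and renumber its teams as $S_1,\dots,S_\ell$. Add two workers $k$ and $z$. We construct a preference $P^*$ on $W^*=W\cup\{k,z\}$ for which both questions have the same answer as the question for $(\mathcal D,P)$.

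**The preference.** Consider $\ell+1$ divisions. Division $i\le\ell$ is single-minded with team $S_i$. Division $\ell+1$ chooses $\{k\}\cup Ch_P(A\cap W)$ from $A$ if $k\in A$, and chooses $\emptyset$ otherwise.

Define $C(A)=\{z\}$ if $z\in A$. If $z\notin A$, let the divisions choose in order, each from the workers of $A$ that remain, and let $C(A)$ be the union of their choices. Let $\mathcal F$ be the range of $C$.

We have $C(C(A))=C(A)$. Indeed, by induction each division faces a subset of its earlier available set that contains its earlier choice, and so makes the same choice.

Order the workers as follows: $z$, the badges $m_1,\dots,m_\ell$, then $k$, the sensors, the switches, and $V$. Compare sets by the first worker at which they differ, the set containing her being greater. We claim that

$$
A'\subseteq A\quad\text{implies}\quad C(A)\ge_{\rm lex}C(A'). \tag{5.4}
$$

This is clear if $z\in A$. Otherwise, consider the first division whose choices under $A$ and $A'$ differ. It faces a larger set under $A$. If it is division $i\le\ell$, then $C(A)$ gains $m_i$, and the earlier badges agree. If it is the last division, then by (3.1) it gains $k$, or it gains sensors and loses none, or it keeps the same sensors and only gains switches. This proves (5.4).

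If $S\in\mathcal F$ and $S\subseteq A$, then $S=C(S)\le_{\rm lex}C(A)$. Let $P^*$ rank $\mathcal F$ lexicographically and rank all other sets below $\emptyset$. Then $Ch_{P^*}=C$. By (5.4), the first nonzero coordinate of every vector in $\mathcal D_{P^*}$ is positive.

**Part (i).** Suppose $(\mathcal D,P)$ does not guarantee stability. By Lemma 1, the blocking system has a solution. Take the market built from it in Step 6. Give every firm the preference $P^*$, let $k$ find only $f_0$ acceptable, and let $z$ find no firm acceptable.

Suppose the new market has a stable matching. Only workers of $S_i$ are available to a firm that had type $i$, so this firm chooses as it did before. The workers available to $f_0$ are $k$ and some sensors and switches, so $f_0$ chooses $k$ together with its earlier choice. Removing $k$ and $z$ gives a stable matching of the original market, a contradiction.

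Now suppose $(\mathcal D,P)$ guarantees stability, and take any market in which all firms have preference $P^*$. If $z$ finds some firm acceptable, match her with her favorite firm and remove that firm, which has its best set. In either case, $z$ is unavailable to the remaining firms.

Split each remaining firm $f$ into its divisions $(f,1),\dots,(f,\ell+1)$. Every worker ranks them consecutively in this order, at the place of $f$.

If $k$ finds some firm acceptable, assign her to the last division of her favorite firm. That division chooses from $W$ according to $P$. Every other last division lacks $k$ and chooses nothing. What remains is a $(\mathcal D,P)$-market. If $k$ finds no firm acceptable, what remains is a market covered by Huang's theorem. In both cases the split market has a stable matching $\nu$.

Let $\mu(f)=\bigcup_i\nu(f,i)$. The consecutive rankings give

$$
A_{(f,i)}(\nu)=A_f(\mu)\setminus\bigcup_{h<i}\nu(f,h).
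$$

By (2.1) and induction on $i$, the set $\nu(f,i)$ is the choice of division $i$ in the computation of $C(A_f(\mu))$. Hence $\mu(f)=C(A_f(\mu))$ for every $f$, and $\mu$ is stable. This proves (i).

**Part (ii).** It suffices to show that $\mathcal D_Q=\mathcal D_{P^*}$ implies $Ch_Q=C$, for every preference $Q$.

The vectors of $\mathcal D_{P^*}$ with nonzero $z$-coordinate are exactly $ind(\{z\})-ind(S)$ for $S\in\mathcal F\setminus\{\{z\}\}$. The indicator of every nonempty set chosen under $Q$ lies in $\mathcal D_Q$. So the only set containing $z$ that $Q$ can choose is $\{z\}$, and $Q$ does choose it from some set because $ind(\{z\})\in\mathcal D_Q$.

No vector of $\mathcal D_Q$ has a negative $z$-coordinate, so $Ch_Q(W^*)=\{z\}$. Thus $Q$ chooses $\{z\}$ whenever $z$ is available. The vectors of $\mathcal D_Q$ with nonzero $z$-coordinate are therefore $ind(\{z\})-ind(S)$, where $S$ ranges over the other sets chosen under $Q$. It follows that $Ch_Q$ also has range $\mathcal F$.

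Suppose $S=Ch_Q(A)$ and $S'=C(A)$ differ for some $A$. Both sets lie in $\mathcal F$, so $Ch_Q(S')=S'$ and $C(S)=S$. Since both are subsets of $A$, we obtain $ind(S)-ind(S')\in\mathcal D_Q$ and $ind(S')-ind(S)\in\mathcal D_{P^*}$. These opposite vectors cannot both have a positive first nonzero coordinate. Hence $Ch_Q=C$. ∎

### 5.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* (i) Otherwise we could add the finitely many omitted pairs and enumerate all pairs that guarantee stability. The other pairs are enumerable as well, so the problem of Theorem 1 would be decidable.

(ii) Otherwise we could decide the problem by checking the finitely many markets with at most $b(|W|)$ firms.

(iii) If a pair does not guarantee stability, ZFC proves this by verifying a finite counterexample. If ZFC is consistent, it therefore proves the guarantee only for pairs that have it. These pairs can be enumerated by listing all proofs, and (i) applies. ∎

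*Proof of Proposition 1.* (i) For each worker $w$, consider the firms $f\ne f_0$ with $f\succ_w\text{ø}$ and $\{w\}\succ_f\emptyset$. Keep her $n$ favorites among them, or all of them if there are fewer. Keep $f_0$ as well, and delete every firm that is not kept.

Suppose the submarket has a stable matching $\mu$, and leave the deleted firms empty. The whole market has no stable matching, so some deleted firm $g$ chooses some worker $w$ from $A_g(\mu)$. Substitutability gives $\{w\}\succ_g\emptyset$, and we have $g\succ_w\mu(w)\succeq_w\text{ø}$.

Since $g$ was deleted, the $n$ firms kept for $w$ are all better than $g$ for her, and none of them employs her. There are only $n-1$ other workers, so one of these firms is empty. That firm blocks $\mu$ with $\{w\}$ in the submarket, a contradiction.

(ii) Consider the linear program with variables $x(f,S)\ge0$, for $S\ne\emptyset$:

$$
\max\sum_{f,S}\Big(v_f(S)+\sum_{w\in S}u_w(f)\Big)x(f,S)
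$$

subject to $\sum_Sx(f,S)\le1$ for each firm $f$ and $\sum_f\sum_{S\ni w}x(f,S)\le1$ for each worker $w$. A stable outcome exists if and only if this program has an integral optimal solution (Bikhchandani and Mamer, 1997; see Huang, 2022b, Section 2, for this setting).

Take an optimal vertex $x$. Let $F'$ be the set of firms with a positive variable, and let $F''\subseteq F'$ be those with a variable equal to $1$. The firms of $F''$ use at least $|F''|$ workers, and these workers appear in no other positive variable.

Each $f\in F'\setminus F''$ has a nonzero direction, supported on its positive variables, along which small steps of either sign respect its own constraint. If that constraint is slack, change one variable. If it is tight, shift weight between two variables.

The resulting changes in the workers' totals must be linearly independent, since $x$ is a vertex. They lie in a space of dimension at most $n-|F''|$. Hence $|F'|\le n$.

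In any submarket containing $F'$, the optimal value of the program is unchanged and the best integral value is no larger. So the submarket has no stable outcome. ∎

## References

Baldwin, E., and P. Klemperer (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87, 867–932.

Bando, K., and T. Hirai (2021). Stability and venture structures in multilateral matching. *Journal of Economic Theory* 196.

Bikhchandani, S., and J. W. Mamer (1997). Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory* 74, 385–413.

Boros, E., and V. Gurvich (1996). Perfect graphs are kernel solvable. *Discrete Mathematics* 159, 35–55.

Boros, E., and V. Gurvich (2006). Perfect graphs, kernels, and cores of cooperative games. *Discrete Mathematics* 306, 2336–2354.

Chandrasekaran, K., and K. Kalathur (2026). Polynomial-time stable matching in network hypergraphs. arXiv:2608.24728.

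Che, Y.-K., J. Kim, and F. Kojima (2019). Stable matching in large economies. *Econometrica* 87, 65–110.

Csáji, G. (2026). Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976.

Danilov, V., G. Koshevoy, and K. Murota (2001). Discrete convexity and equilibria in economies with indivisible goods and money. *Mathematical Social Sciences* 41, 251–273.

Gafni, E., and E. Koutsoupias (1999). Three-processor tasks are undecidable. *SIAM Journal on Computing* 28, 970–983.

Gale, D., and L. S. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69, 9–15.

Gul, F., and E. Stacchetti (1999). Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87, 95–124.

Hatfield, J. W., and F. Kojima (2008). Matching with contracts: comment. *American Economic Review* 98, 1189–1194.

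Herlihy, M., and S. Rajsbaum (1997). The decidability of distributed decision tasks. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 589–598.

Huang, C. (2021). Unidirectional substitutes and complements. arXiv:2108.12572.

Huang, C. (2022a). Two-sided matching with firms' complementary preferences. arXiv:2205.05599.

Huang, C. (2022b). Firm-worker hypergraphs. arXiv:2211.06887.

Huang, C. (2023a). Stable matching: an integer programming approach. *Theoretical Economics* 18, 37–63. arXiv:2103.03418.

Huang, C. (2023b). Concave many-to-one matching. arXiv:2309.04181.

Kaneko, M., and M. H. Wooders (1982). Cores of partitioning games. *Mathematical Social Sciences* 3, 313–327.

Kelso, A. S., and V. P. Crawford (1982). Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1483–1504.

Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. *Econometrica* 80, 323–362.

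Ronn, E. (1990). NP-complete stable matching problems. *Journal of Algorithms* 11, 285–304.

Roth, A. E., and M. Sotomayor (1990). *Two-Sided Matching*. Cambridge University Press.

Rotman, J. J. (1995). *An Introduction to the Theory of Groups*, 4th edition. Springer.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.
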